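# Polynomial-size PINNs for Kolmogorov PDEs: a Hölder criterion and the affine case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two theorems on physics informed neural networks (PINNs) for high-dimensional Kolmogorov equations. Neither assumes ellipticity or bounds on derivatives of the solution.

The first concerns Dirichlet problems on well-proportioned convex domains. The coefficients may be nonlinear and are polynomially bounded in $C^4$, the data are Lipschitz, and coefficients, data and domain are efficiently approximable by networks. We show that tanh networks of polynomial size and polynomial Lipschitz constant attain uniformly small residuals if and only if the solution has a polynomially bounded Hölder norm. This covers all uniformly parabolic problems of the class, at a cost polynomial in the dimension, the time horizon, the coefficient bounds and the inverse ellipticity constant. Polynomially many collocation points, drawn along the diffusion, then control the total error of networks with polynomially bounded $C^2$ norm.

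The second concerns the Cauchy problem with arbitrary affine coefficients of polynomial size. For a class of bounded data that contains all tanh networks of bounded depth and polynomial size and weights, we construct networks of the same kind with small $L^2$ residuals and error on the unit cube. For these data, this answers a question of De Ryck and Mishra.

## 1. Introduction

**Background and context.** Kolmogorov equations describe expectations of diffusion processes, and applications often pose them in hundreds of variables. A PINN [15] solves such an equation by minimizing its pointwise residual, together with the mismatch in the initial and boundary data. De Ryck and Mishra [5] divided the analysis of this method into three questions.

- **Q1.** Is there a network of moderate size with small residuals?
- **Q2.** Do small residuals force a small error?
- **Q3.** Do residuals at finitely many random points control the residuals elsewhere?

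The curse of dimensionality is overcome if all sizes and constants are polynomial in the dimension $d$ and in the inverse accuracy.

**Theory for PINNs.** In [5], Q1 is answered for affine coefficients, with boundary values taken from the whole-space solution. The network size is polynomial in a moment $\rho_d$ of the diffusion. This moment is shown there to be polynomial in $d$ for constant coefficients, and the general case is left open. The later work [6] instead assumes polynomial bounds on second derivatives of the solution. Both hypotheses fail for simple affine equations (Remark 3.6).

More is known if only the values of the solution are to be approximated. Black–Scholes equations are treated in [9], and nonlinear coefficients in [11, 4]. These bounds grow exponentially in the time horizon multiplied by a Lipschitz constant, or by a monotonicity constant [16]. On bounded domains, the walk-on-spheres results [8, 1, 12] concern constant, nondegenerate coefficients. None of these value approximations controls the residual.

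**Aims and scope.** We ask which Kolmogorov equations admit efficient PINNs at all. The precise hypotheses are given in Section 3.

- For Dirichlet problems on convex domains with smooth, approximable and possibly degenerate coefficients, we give a necessary and sufficient condition. Networks of polynomial size and Lipschitz constant with uniformly small residuals exist exactly when the solution is polynomially Hölder continuous (Theorem 3.2). For a general function, Hölder continuity only gives a size exponential in $d$.
- The condition holds for all uniformly parabolic problems of this class, and for a family of degenerate ones (Corollary 3.3). No constant is exponential in time or in the coefficients.
- For affine equations on the cube we remove the dependence on $\rho_d$, in the $L^2$ loss of [5], for data that include all bounded-depth tanh networks with polynomial size and weights (Theorem 3.5).
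- In the setting of Theorem 3.2 we answer Q2 and Q3 with polynomial constants, for collocation points drawn along the diffusion and networks with a polynomial $C^2$ bound (Theorem 4.1).

Both constructions rest on one observation. Over a time interval of inverse polynomial length, the diffusion has polynomially bounded derivatives. Running it for such a time turns a sufficiently accurate smooth approximation of the *values* of the solution into a function with small *residual*. Its long-time derivatives are never used.

Section 2 fixes notation, Section 3 treats Q1, and Section 4 treats Q2 and Q3. Auxiliary results are proved in two appendices.

## 2. PINNs for linear Kolmogorov equations

### 2.1. Kolmogorov PDEs

Let $D\subset\mathbb R^d$ be open and convex. Put $n=d+1$, $Q=(0,T)\times D$ and $\Gamma=(\{0\}\times\overline D)\cup([0,T]\times\partial D)$. We consider
$$
Hu:=\partial_tu-Lu=0\ \text{ in }Q,\qquad u=g\ \text{ on }\Gamma,\qquad L=\tfrac12\operatorname{Tr}(\sigma\sigma^T\nabla_x^2)+\mu\cdot\nabla_x. \tag{2.1}
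$$
For $z=(t,x)$, let $Z_s=(t-s,X_s)$, where
$$dX_s=\mu(Z_s)\,ds+\sigma(Z_s)\,dB_s,\qquad X_0=x.$$
The generator of $Z$ is $-H$. For $z\in\overline Q$, let $\tau\le T$ be the first time at which $Z$ meets $\Gamma$. By the *solution* of (2.1) we mean
$$u(z)=\mathbb E\,g(Z_\tau).$$
Every classical solution equals this function, and $u(Z_{s\wedge\tau})$ is a martingale by the strong Markov property.

### 2.2. Neural networks

A *network* is a feedforward network with activation tanh. Its *complexity* is the smallest $S\ge2$ that bounds the number of neurons, inputs included, and the absolute values of all weights and biases. Its derivatives of any fixed order are bounded by $S^{CS}$, and by $S^C$ if the depth is bounded.

One parameter $\Lambda\ge2$ bounds all problem data, including $d$ and $T$. The letter $C$ denotes constants that depend only on the exponents $\alpha,\kappa$ and the depth $L_0$ introduced below. We write $\operatorname{poly}(a,b,\dots)$ for a quantity bounded by $(2ab\cdots)^C$. The $C^k$ norm is the largest supremum of a partial derivative of order at most $k$.

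A function is *$S$-approximable* if, for every $\eta\in(0,1)$, some network of complexity $\operatorname{poly}(S,1/\eta)$ is uniformly $\eta$-close to it on the ball of radius $1/\eta$.

We denote by $K_h$ a smooth probability density on $\mathbb R^n$ supported in $B(0,h)$, with $\|\partial^\beta K_h\|_{L^1}\le C(n/h)^{|\beta|}$ for $|\beta|\le3$. A product of one-dimensional bumps has these properties.

### 2.3. PINNs

The residuals of $v\in C^2(\overline Q)$ are $Hv$ in $Q$ and $v-g$ on $\Gamma$. A PINN minimizes their mean squares at sample points. Itô's formula gives
$$
v(z)-u(z)=\mathbb E\Big[(v-g)(Z_\tau)+\int_0^\tau Hv(Z_s)\,ds\Big]. \tag{2.2}
$$

## 3. Bounds on the approximation error

### 3.1. Nonlinear coefficients and Dirichlet data

**Assumption 3.1.** We have $d,T\le\Lambda$, and the following hold.

1. $B(z_0,1/\Lambda)\subset Q\subset B(0,\Lambda)$ for some $z_0$.
2. The entries of $\mu$ and $\sigma$ have $C^4(\mathbb R^n)$ norm at most $\Lambda$. The function $g:\mathbb R^n\to[-\Lambda,\Lambda]$ is $\Lambda$-Lipschitz.
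3. For every $\eta\in(0,1)$, each of these functions, and also $\operatorname{dist}(\cdot,Q)$, is uniformly $\eta$-close on $B(0,1/\eta)$ to a network of complexity at most $(\Lambda/\eta)^\kappa$.

For the cube, the condition on the distance follows from Lemma A.1. Unbounded coefficients, such as affine ones, can be cut off outside $Q$ without changing $u$.

**Theorem 3.2.** *Let Assumption 3.1 hold.*

*(a) Suppose that $|u(z)-u(z')|\le\Lambda|z-z'|^\alpha$ on $\overline Q$ for some $\alpha\in(0,1]$. Then for every $\varepsilon\in(0,1)$ there is a network $v$ with*
$$\sup_{\overline Q}|Hv|+\sup_{\overline Q}|v-u|\le\varepsilon,$$
*whose complexity and $C^2(\overline Q)$ norm are at most $(\Lambda/\varepsilon)^{C}$. Here $C=C(\alpha,\kappa)$.*

*(b) Suppose that for every $\varepsilon\in(0,1)$ some $v\in C^2(\overline Q)$ with Lipschitz constant at most $(\Lambda/\varepsilon)^k$ satisfies $\sup_{Q}|Hv|+\sup_\Gamma|v-g|\le\varepsilon$. Then*
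$$|u(z)-u(z')|\le(2\Lambda+2+\Lambda^k)\,|z-z'|^{1/(k+1)}\quad\text{on }\overline Q.$$

*Proof.* For (b), formula (2.2) gives
$$|u(z)-u(z')|\le2(T+1)\varepsilon+(\Lambda/\varepsilon)^k|z-z'|.$$
If $|z-z'|<1$, take $\varepsilon=|z-z'|^{1/(k+1)}$. Otherwise use $|u|\le\Lambda$.

We now prove (a). Write $Q^r$ for the closed $r$-neighbourhood of $Q$.

**Step 1: from $u$ to a smooth function with small residual.** Let $\lambda,N\ge1$ and $\delta\in(0,1)$ be parameters. Put $Jz=z_0+(1-\delta)(z-z_0)$ and $\gamma=\delta/(4\Lambda)$. By convexity,
$$J(\overline Q)+B(0,4\gamma)\subset Q, \tag{3.1}$$
where the ball is open. Let $f:\mathbb R^n\to\mathbb R$ be any measurable function with $|f-u|\le\delta$ on $\overline Q$. With $[\,\cdot\,]$ denoting truncation to $[-\Lambda,\Lambda]$, define
$$
w=K_{\gamma/4}*[f\circ J],\qquad q=\lambda+N\,K_{\gamma/4}*\min\Big\{1,\Big(\frac{2\operatorname{dist}(\cdot,Q)}{\gamma}-\frac12\Big)_+\Big\}.
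$$
Then $q=\lambda$ on $\overline Q$, $q=\lambda+N$ outside $Q^\gamma$, and $|w-u\circ J|\le\Lambda^C\delta^\alpha$ on $Q^{2\gamma}$. Both functions have $C^3$ norm $\operatorname{poly}(\Lambda,\lambda,N,1/\delta)$.

Let $E$ be a standard exponential variable independent of $B$, and let $\mathsf e$ be the time at which $\int_0^sq(Z_r)\,dr$ reaches $E$. Set
$$
F(z)=\mathbb E\,w(Z_{\mathsf e})=\mathbb E\int_0^\infty (qw)(Z_s)\,e^{-\int_0^sq(Z_r)dr}\,ds,\qquad z\in\mathbb R^n.
$$

The flow $z\mapsto Z_s$ is $C^3$ [13]. Apply the Burkholder–Davis–Gundy and Grönwall inequalities successively to its variational equations. They give $\mathbb E|\partial_z^\beta Z_s|^p\le\Lambda^C\exp(\Lambda^Cs)$ for $1\le|\beta|\le3$ and each fixed $p$. Since $q\ge\lambda$, we may differentiate under the integral once $\lambda$ exceeds a fixed power of $\Lambda$. Together with the Markov property and Itô's formula, this yields
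$$
\|F\|_{C^3(\mathbb R^n)}\le\operatorname{poly}(\Lambda,\lambda,N,1/\delta),\qquad HF=q\,(w-F)\ \text{ on }\mathbb R^n. \tag{3.2}
$$

It remains to make $F-w$ much smaller than $1/\lambda$ on $\overline Q$. Fix $z\in\overline Q$. Let $Z'$ start at $Jz$ and be driven by the same Brownian motion as $Z$. We discard two events.

The first is that $Z$ leaves $Q^{2\gamma}$ before $\mathsf e$. To do so it must reach distance $3\gamma/2$ from $Q$. From there it moves less than $\gamma/2$ during a time $N^{-1/2}$, except with probability $\Lambda^C\gamma^{-2}N^{-1/2}$. If it does move that little, it survives this interval with probability at most $e^{-\sqrt N}$. So this event has probability at most $\Lambda^C\delta^{-2}N^{-1/2}$.

The second is that $Y_s=Z'_s-JZ_s$ reaches length $2\gamma$ before $\mathsf e$. We have $Y_0=0$, and the drift and diffusion coefficients of $Y$ are bounded by $\Lambda^C(|Y_s|+\delta(1+|Z_s|))$. Hence
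$$\mathbb E\sup_{r\le s}|Y_r|^4\le\Lambda^C\delta^4s^2\exp(\Lambda^Cs).$$
Now $\mathsf e\le E/\lambda$, and $E$ is independent of $Y$. So, for $\lambda$ above a fixed power of $\Lambda$, this event has probability at most $\Lambda^C(\delta/\gamma)^4\lambda^{-2}\le\Lambda^C\lambda^{-2}$. This bound does not depend on $\delta$.

Outside the two events, (3.1) shows that $Z'$ stays in $Q$ up to time $\mathsf e$, and $|w(Z_{\mathsf e})-u(Z'_{\mathsf e})|\le\Lambda^C\delta^\alpha$. If $\tau'$ is the time at which $Z'$ meets $\Gamma$, optional stopping gives $u(Jz)=\mathbb E\,u(Z'_{\mathsf e\wedge\tau'})$. Therefore
$$
|F-u\circ J|+|w-u\circ J|\le\Lambda^C\big(\lambda^{-2}+\delta^\alpha+\delta^{-2}N^{-1/2}\big)\quad\text{on }\overline Q.
$$
On $\overline Q$ we also have $HF=\lambda(w-F)$ and $|u\circ J-u|\le\Lambda^C\delta^\alpha$. Choose first $\lambda$, then $1/\delta$, then $N$ as large powers of $\Lambda/\varepsilon$. For every admissible $f$ we obtain
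$$
|HF|+|F-u|\le\varepsilon\ \text{ on }\overline Q,\qquad\|F\|_{C^3(\mathbb R^n)}\le\operatorname{poly}(\Lambda/\varepsilon). \tag{3.3}
$$

**Step 2: a network for the values of $u$.** Let $\theta\in(0,1)$. Apply Step 1 with accuracy $\theta$ and with $f=u$, extended by zero. The resulting $F$ serves only as a test function.

By (3.3), there is $r\in(0,1)$ with $1/r\le\operatorname{poly}(\Lambda/\theta)$ such that $|HF|\le2\theta$ on $Q^r$, and $|F-g|\le2\theta$ within distance $r$ of $\Gamma$. We use the simulation lemma, Lemma A.3, with payoff $g$ and
$$p=\min\{1,2\operatorname{dist}(\cdot,Q)/r\},\qquad M=\lceil2(T+1)/h\rceil.$$
We take $h$ so small that the steps of the chain $(z_j)$ in that lemma are at most $r/2$.

Start at $z\in\overline Q$. If the weight $a_j$ is positive, then $z_j\in Q^r$. In particular $a_M=0$, since the time coordinate of $z_M$ is at most $-1$. If $a_j>0$ and $p(z_j)>0$, then $z_j\notin\overline Q$ and its time coordinate is at most $T$. Its nearest point in $\overline Q$ thus lies on $\Gamma$. It follows that the defect in Lemma A.3 satisfies
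$$a_j|\Delta(z_j)|\le2\theta a_j\big(p(z_j)+h\big).$$
Since $\sum_ja_jp(z_j)\le1$, the network provided by the lemma differs from $F$ on $\overline Q$ by at most
$$2\theta(1+Mh)+\operatorname{poly}(\Lambda/\theta)\,Mh^{3/2}.$$
Take $1/h$ to be a large power of $\Lambda/\theta$. We obtain a network of complexity $\operatorname{poly}(\Lambda/\theta)$ within $\Lambda^C\theta$ of $u$ on $\overline Q$.

**Step 3: a network for the values of $F$.** Apply Step 1 again, now with accuracy $\varepsilon/2$. For $f$ take a network from Step 2 with error at most $\delta$. By Lemmas A.1 and A.2, the functions $w$ and $q$ are $S$-approximable, and $\|F\|_{C^3}\le S$, for some $S=\operatorname{poly}(\Lambda/\varepsilon)$.

Use Lemma A.3 with payoff $w$ and $p=hq/(1+hq)$. By (3.2), the defect $\Delta$ vanishes identically. Moreover $a_M\le(1+h)^{-M}\le1/(Mh)$. With $M=\lceil S/(\eta h)\rceil$, the error is at most
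$$\eta+\Lambda^CS^2h^{1/2}/\eta.$$
Taking $h$ small shows that $F$ is $S$-approximable.

**Step 4: from values to derivatives.** Lemma A.4 gives a network $v$ of complexity $\operatorname{poly}(\Lambda/\varepsilon)$ with $\|v-F\|_{C^2(\overline Q)}\le\varepsilon\Lambda^{-C}$. Together with (3.3), this proves (a). $\square$

**Corollary 3.3.** *Let Assumption 3.1 hold, together with one of the following conditions.*

*(i) $\sigma\sigma^T\ge\Lambda^{-1}I$ on $\mathbb R^n$.*

*(ii) $D=(0,1)^d$, and on $\overline Q$ we have $(\sigma\sigma^T)_{ii}\ge\Lambda^{-1}$ for all $i$ and*
$$2(x-x')\cdot(\mu(t,x)-\mu(t,x'))+\|\sigma(t,x)-\sigma(t,x')\|_{\mathrm{HS}}^2\le\frac{\ln\Lambda}{T}\,|x-x'|^2.$$

*Then the conclusion of Theorem 3.2(a) holds, with $C=C(\kappa)$.*

*Proof.* By Lemma B.1, $u$ is Hölder continuous with exponent $1/10$ and constant $\Lambda^C$. Apply Theorem 3.2 with $\Lambda^C$ in place of $\Lambda$. $\square$

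**Remark 3.4.** In case (i) the drift may be of size $d^{10}$, the ellipticity constant $d^{-10}$ and the horizon $d^{10}$, and the cost is still polynomial. Case (ii) contains Black–Scholes equations with upper and lower barriers, in logarithmic variables, for every correlation matrix, including singular ones.

### 3.2. Affine coefficients

For affine equations the solution need not be polynomially Hölder continuous. In the $L^2$ loss, this is no obstacle for a large class of data.

In this subsection $D=(0,1)^d$, $d\le\Lambda$ and $1\le T\le\Lambda$. The entries of $\mu$ and $\sigma$ are affine functions of $x$ whose coefficients are bounded by $\Lambda$. As in [5], the boundary data are the trace of the whole-space solution
$$u(t,x)=P_t\varphi(x):=\mathbb E\,\varphi(X_t^x).$$
We consider initial data
$$
\varphi(x)=G\big(\varrho_1(\ell_1(x)),\dots,\varrho_l(\ell_l(x))\big). \tag{3.4}
$$
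Here the $\ell_j$ are arbitrary affine functions, the $\varrho_j:\mathbb R\to[-1,1]$ are arbitrary monotone functions, and $G$ is a network of depth $L_0$ and complexity at most $\Lambda$. This class contains every network of depth $L_0+1$ and complexity $\Lambda$. It also contains digital and capped basket options.

**Theorem 3.5.** *In this setting, for every $\varepsilon\in(0,1)$ there is a network $v$ of depth at most $C$ and complexity at most $(\Lambda/\varepsilon)^C$, where $C=C(L_0)$, such that*
$$
\|Hv\|_{L^2(Q)}+\|v-u\|_{L^2(\Gamma)}+\|v-u\|_{L^2(Q)}\le\varepsilon.
$$

*Proof.* The network $G$ is bounded by $\Lambda^C$ and is $\Lambda^C$-Lipschitz. After rescaling we may assume $|G|\le1$.

The flow is affine: $X_s^x=A_sx+b_s$. Both $A_s$ and $A_s^{-1}$ solve linear SDEs. Hence there is $t_*=\Lambda^{-C}$ such that, for each fixed $p$,
$$
\mathbb E\big(\|A_s\|+\|A_s^{-1}\|+|b_s|\big)^p\le\Lambda^C\qquad(0\le s\le3t_*). \tag{3.5}
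$$
Put $D^+=[-1/d,1+1/d]^d$, whose volume is at most $e^2$. For a face $\mathsf F=\overline D\cap\{x_i=a\}$ with $a\in\{0,1\}$, define its *mobility* by
$$m_{\mathsf F}=\|(\mu_i,\sigma_{i1},\dots,\sigma_{id})\|_{L^2(\mathsf F)}.$$

**Step 1: one time at a time.** Suppose that a probability measure $\nu$ on $\mathbb R^d$ satisfies, for some $S\ge1$,
$$
\int|y|\,d\nu\le S,\qquad\nu(|\ell|\le\rho)\le S\rho^{1/50} \tag{3.6}
$$
for all $\rho>0$ and all affine $\ell$ with $|\nabla\ell|=1$. We claim that, for every $t\ge0$ and $\theta\in(0,1)$, there is a network $w$ of depth $L_0+1$ and complexity $\operatorname{poly}(\Lambda,S,1/\theta)$ with
$$|w|\le1,\qquad\|w-u(t,\cdot)\|_{L^2(\nu)}\le\theta.$$

Since $|\varphi|\le1$, some average of $\lceil4/\theta^2\rceil$ samples $\varphi(A_t\cdot+b_t)$ is within $\theta/2$ of $u(t,\cdot)$ in $L^2(\nu)$. The sampled matrices may be exponentially large, but each sample is again of the form (3.4).

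Slice the range $[-1,1]$ at $N$ equally spaced levels. This shows that a monotone function of an affine function is uniformly within $2/N$ of an average of $N$ functions, each of which is either a constant $\pm1$ or equals $\operatorname{sign}\ell$ off $\{\ell=0\}$, with $|\nabla\ell|=1$.

Let $R\ge1$. If $|\ell(0)|>R$, replace $\operatorname{sign}\ell$ by the constant $\operatorname{sign}\ell(0)$. The two agree on $B(0,R)$, whose complement has measure at most $S/R$. Otherwise replace $\operatorname{sign}\ell$ by $\tanh(R\ell)$. The squared $L^2(\nu)$ error is then at most $SR^{-1/100}+4e^{-4\sqrt R}$. Since $G$ is $\Lambda^C$-Lipschitz, polynomial values of $N$ and $R$ prove the claim.

**Step 2: restarting.** Fix $m,\theta\in(0,1]$. We construct $V:[0,T+1]\times\mathbb R^d\to[-1,1]$ with
$$\|V\|_{C^3([0,T+1]\times D^+)}\le\operatorname{poly}(\Lambda,1/m,1/\theta),$$
such that each of
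$$
\|HV\|_{L^2((0,T)\times D^+)},\quad\|V-u\|_{L^2(Q)},\quad\|V(0,\cdot)-\varphi\|_{L^2(D)},\quad\|V-u\|_{L^2((0,T)\times\mathsf F)} \tag{3.7}
$$
is at most $\theta$. The last bound is asserted for the faces with $m_{\mathsf F}\ge m$.

Let $s$ be uniform on $[0,2t_*]$. Let $\nu$ be the average of the uniform measure on $D$ and the laws of $X_s^\xi$, where $\xi$ is uniform on $D^+$ or on one of these faces. By (3.5) and Lemma B.2, $\nu$ satisfies (3.6) with $S=\operatorname{poly}(\Lambda/m)$.

Put $t_k=kt_*$. By Step 1, choose networks $w_k$ such that $e_k=w_k-u(t_k,\cdot)$ has $L^2(\nu)$ norm at most $\theta'$. Take a smooth partition of unity $(\chi_k)_{k\ge0}$ on $[0,\infty)$, with $\chi_k$ supported in $[t_k,t_{k+2}]$ and $\|\chi_k\|_{C^3}\le Ct_*^{-3}$. Define
$$V(t,\cdot)=\sum_k\chi_k(t)\,P_{t-t_k}w_k.$$
Each $P_{t-t_k}w_k$ solves the equation. Also $P_{t-t_k}u(t_k,\cdot)=u(t,\cdot)$ and $\sum_k\chi_k'=0$. Hence
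$$
V-u=\sum_k\chi_k\,P_{t-t_k}e_k,\qquad HV=\sum_k\chi_k'\,P_{t-t_k}e_k.
$$
By Jensen's inequality, $|P_se_k|^2\le P_s(e_k^2)$. The definition of $\nu$ therefore bounds every quantity in (3.7) by $\Lambda^C\theta'$, and we choose $\theta'$ accordingly. The $C^3$ bound follows from $\partial_s^jP_sw_k=P_sL^jw_k$, from (3.5), and from the polynomial bounds on the derivatives of $w_k$.

**Step 3: faces of small mobility.** We first approximate the trace of $u$ on a face with $m_{\mathsf F}<1$, at a cost independent of $m_{\mathsf F}$. After a reflection and a relabelling, the face lies in $\{x_1=0\}$. Let $\Pi=\operatorname{diag}(m_{\mathsf F},1,\dots,1)$, and define an affine diffusion $Y$ as follows.

- For $j\ge2$, its coefficients are $\mu_j(\Pi y)$ and $\sigma_{jk}(\Pi y)$.
- If $m_{\mathsf F}>0$, those of its first coordinate are $\mu_1(\Pi y)/m_{\mathsf F}$ and $\sigma_{1k}(\Pi y)/m_{\mathsf F}$.
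- If $m_{\mathsf F}=0$, its first coordinate obeys $dY_1=ds$.

The coefficients of an affine function on $\mathsf F$ are bounded by $\Lambda^C$ times its $L^2(\mathsf F)$ norm. So the coefficients of $Y$ are bounded by $\Lambda^C$, and $\mathsf F$ has mobility $1$ for $Y$. Moreover $X^x=\Pi Y^x$ for $x\in\mathsf F$, and $\varphi\circ\Pi$ has the form (3.4).

Apply Step 2 to $Y$ and $\varphi\circ\Pi$ with $m=1$, and set $x_1=0$ in the result. For a given $\theta_1$, we obtain a function $V^{\mathsf F}$, independent of $x_1$, with
$$
|V^{\mathsf F}|\le1,\qquad\|V^{\mathsf F}-u\|_{L^2((0,T)\times\mathsf F)}\le\theta_1,\qquad\|V^{\mathsf F}\|_{C^3}\le S_1=\operatorname{poly}(\Lambda/\theta_1).
$$

Now let $m\le1/(2d)$, and let $V$ be the function of Step 2 for the original equation. Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\psi(0)=1$. Put $\psi_{\mathsf F}(x)=\psi((x_i-a)/m)$ and
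$$W=V+\sum_{\mathsf F:\,m_{\mathsf F}<m}\psi_{\mathsf F}\,(V^{\mathsf F}-V).$$
The layer $E_{\mathsf F}=\overline D\cap\{|x_i-a|\le m\}$ has volume $m$, and it meets every other face in area at most $m$. Consequently
$$\|W-u\|_{L^2(Q)}+\|W-u\|_{L^2(\Gamma)}\le\Lambda^C(\theta+\theta_1+\sqrt m). \tag{3.8}$$

Let $m_{\mathsf F}<m$. On $D^+\cap\{|x_i-a|\le2m\}$, the functions $\mu_i$, $\sigma_{ik}$ and $\partial_j\sigma_{ik}$ with $j\ne i$ are bounded by $\Lambda^Cm$. Hence $|L\psi_{\mathsf F}|+|\sigma^T\nabla\psi_{\mathsf F}|\le\Lambda^C$, and the product rule gives
$$
\|HW\|_{L^2(Q)}\le\Lambda^C\Big(\theta+S_1\sqrt m+\max_{m_{\mathsf F}<m}\|\sigma^T\nabla V\|_{L^2((0,T)\times E_{\mathsf F})}\Big).
$$

To bound the last term, take a product $\zeta$ of one-dimensional cutoffs which equals $1$ on $E_{\mathsf F}$ and is supported in $D^+\cap\{|x_i-a|\le2m\}$. Its transition has width $m$ in the variable $x_i$ and width $1/d$ in the others. In $L^*\zeta$, the coefficient of $\partial_i^2\zeta$ is at most $\Lambda^Cm^2$. Those of $\partial_i\zeta$ and of $\partial_i\partial_j\zeta$ with $j\ne i$ are at most $\Lambda^Cm$. Thus $|L^*\zeta|\le\Lambda^C$. Integrating the identity $|\sigma^T\nabla V|^2=2VHV-H(V^2)$ against $\zeta$ gives
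$$
\int_0^T\!\!\int\zeta|\sigma^T\nabla V|^2=2\int_0^T\!\!\int\zeta VHV-\Big[\int\zeta V^2\Big]_0^T+\int_0^T\!\!\int V^2L^*\zeta\le\Lambda^C(\theta+m).
$$

Choose $1/\theta$ and $1/\theta_1$ as large powers of $\Lambda/\varepsilon$, and then $1/m$ as a large power of $\Lambda S_1/\varepsilon$. With (3.8), the function $W$ satisfies the asserted inequality with $\varepsilon/2$. Its $C^3([0,T+1]\times D)$ norm is $\operatorname{poly}(\Lambda/\varepsilon)$.

**Step 4: from $W$ to a network.** By the trace inequality on a box,
$$\|Hf\|_{L^2(Q)}+\|f\|_{L^2(\Gamma)}\le\Lambda^C\|f\|_{H^2(Q)}.$$
It therefore suffices to approximate $W$ in $H^2(Q)$.

Mollify $W$ in time with a one-sided kernel, and replace the convolution by a Riemann sum. By the $C^3$ bound, this approximates $W$ in $C^2(\overline Q)$, to any inverse polynomial accuracy, by a polynomially long sum $\sum_j\beta_j(t)W(s_j,x)$. The $\beta_j$ are smooth, and their derivatives of each fixed order are polynomially bounded.

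Each $W(s_j,\cdot)$ is a linear combination of polynomially many functions $\mathbb E\,w(Ax+b)$, some multiplied by a cutoff $\psi_{\mathsf F}$. Here $w$ is a network from Step 1, and $(A,b)$ has polynomially bounded moments. Replace each expectation by the mean of $M$ samples. The mean square error in $H^2(D)$ is $\operatorname{poly}(\Lambda/\varepsilon)/M$. By Markov's inequality, some sample attains this error up to a constant factor and has all $\|A\|+|b|\le M\Lambda^C$. For polynomial $M$, Lemma A.1(b) converts the resulting expression into the required network. $\square$

**Remark 3.6.** Let $y=\sum_jx_j-d/2$, and take $\mu=y\,(1,\dots,1)^T$, $\sigma=0$ and $\varphi=\tanh y$. Then $u=\tanh(e^{dt}y)$. Both $\rho_d$ and $\|\nabla u\|_{L^2(Q)}$ are exponentially large in $d$. The bounds of [5, 6] are therefore not polynomial here, while Theorem 3.5 applies. The example also shows that the $H^1$ error bound of [5] cannot be added to Theorem 3.5, since its networks have polynomially bounded gradients.

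## 4. Generalization error

We return to Assumption 3.1. Theorem 3.2 bounds the residuals uniformly, so we are free to choose the collocation measure.

Let $\pi$ be any probability measure on $\overline Q$, with respect to which the error is to be measured. Start $Z$ from $\pi$, and let $U$ be independent and uniform on $[0,T]$. Define
$$
\mathcal E_G(v)^2=\mathbb E\big[\,|Hv(Z_{U\wedge\tau})|^2+|(v-g)(Z_\tau)|^2\,\big].
$$
Let $\mathcal E_T(v)^2$ be the corresponding mean over $N$ independent copies of $(Z_{U\wedge\tau},Z_\tau)$. Losses sampled along diffusion paths were studied in [14]. Finally, let $\mathcal N_S$ be the set of networks whose complexity and $C^2(\overline Q)$ norm are at most $S$.

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.2(a) or of Corollary 3.3, and let $\varepsilon,\eta\in(0,1)$. There are $S\le(\Lambda/\varepsilon)^C$ and $N_0\le(\Lambda/\varepsilon)^C\ln(2/\eta)$ such that the following hold for every $\pi$ and every $N\ge N_0$.*

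*(a) For every training set, some $v\in\mathcal N_S$ has $\mathcal E_T(v)\le\varepsilon$.*

*(b) With probability at least $1-\eta$, every $v\in\mathcal N_S$ satisfies*
$$\|v-u\|_{L^2(\pi)}\le(1+T)\big(\mathcal E_T(v)+\varepsilon\big).$$

*Proof.* Part (a) is Theorem 3.2(a). By (2.2) and the Cauchy–Schwarz inequality,
$$\|v-u\|_{L^2(\pi)}\le(1+T)\,\mathcal E_G(v).$$
It remains to compare $\mathcal E_G$ with $\mathcal E_T$, which we do by the covering argument of [5].

There are at most $2^{S}$ architectures, each with at most $2S^2$ parameters. By the chain rule, the map from the parameters to $C^2(\overline Q)$ has Lipschitz constant at most $(\Lambda S)^{CS}$. Hence $\mathcal N_S$ has an $r$-net in $C^2(\overline Q)$ with at most $\exp(\operatorname{poly}(\Lambda,S,1/r))$ elements.

On $\mathcal N_S$, the sampled loss is bounded by $\operatorname{poly}(\Lambda,S)$, and it is $\operatorname{poly}(\Lambda,S)$-Lipschitz with respect to the $C^2$ norm. Take $1/r=\operatorname{poly}(\Lambda,S,1/\varepsilon)$. Hoeffding's inequality and a union bound give $\mathcal E_G^2\le\mathcal E_T^2+\varepsilon^2$ on all of $\mathcal N_S$, with probability at least $1-\eta$. $\square$

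## 5. Discussion

Under Assumption 3.1, a polynomial Hölder bound on the solution is the exact condition for Q1 in the maximum norm, among networks with polynomial Lipschitz constant. Under the same condition, Theorem 4.1 settles Q2 and Q3. Its stability constant is $1+T$, whereas the estimate in [5] contains an exponential of the coefficients and a boundary norm of the gradient of the error. For affine equations with data (3.4), Theorem 3.5 shows that Q1 in $L^2$ needs no hypothesis beyond the size of the coefficients.

Several ingredients have classical origins. The use of Monte Carlo samples as network weights goes back to [9]. The function $F$ in Theorem 3.2 is a penalized Yosida approximation, and shrinking the domain is a familiar device in Runge-type theorems. Testing a scheme against a smooth approximate solution is in the spirit of Krylov's error estimates for finite differences. Shifted grids, which appear in Lemma A.4, are a standard tool in network approximation.

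The results have the following limits.

- The exponents are large, and we have not optimized them.
- We do not show that gradient descent finds a network with small training error.
- Theorem 4.1 uses exact samples of the stopped diffusion and a $C^2$ constraint. Without regularization, PINNs can overfit [7].
- Theorem 3.5 answers Q1 only. It does not give polynomial stability for uniformly distributed collocation points, and it does not cover arbitrary Lipschitz data.

## References

1. L. Beznea, I. Cîmpean, O. Lupaşcu-Stamate, I. Popescu, A. Zărnescu, *From Monte Carlo to neural networks approximations of boundary value problems*, arXiv:2209.01432.
2. A. Carbery, J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett. 8 (2001).
3. K. D. Elworthy, X.-M. Li, *Formulae for the derivatives of heat semigroups*, J. Funct. Anal. 125 (1994).
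4. P. A. Cioica-Licht, M. Hutzenthaler, P. T. Werner, *Deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear partial differential equations*, arXiv:2205.14398.
5. T. De Ryck, S. Mishra, *Error analysis for physics informed neural networks (PINNs) approximating Kolmogorov PDEs*, arXiv:2106.14473.
6. T. De Ryck, S. Mishra, *Generic bounds on the approximation error for physics-informed (and) operator learning*, arXiv:2205.11393.
7. N. Doumèche, G. Biau, C. Boyer, *On the convergence of PINNs*, arXiv:2305.01240.
8. P. Grohs, L. Herrmann, *Deep neural network approximation for high-dimensional elliptic PDEs with boundary conditions*, arXiv:2007.05384.
9. P. Grohs, F. Hornung, A. Jentzen, P. von Wurstemberger, *A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black–Scholes partial differential equations*, arXiv:1809.02362.
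10. T. De Ryck, S. Lanthaler, S. Mishra, *On the approximation of functions by tanh neural networks*, Neural Networks 143 (2021).
11. A. Jentzen, D. Salimova, T. Welti, *A proof that deep artificial neural networks overcome the curse of dimensionality in the numerical approximation of Kolmogorov partial differential equations with constant diffusion and nonlinear drift coefficients*, arXiv:1809.07321.
12. K. Kleinberg, T. Kruse, *Walk-on-Spheres Monte Carlo and deep neural network approximations of elliptic PDEs with drift and killing*, arXiv:2608.09494.
13. H. Kunita, *Stochastic Flows and Stochastic Differential Equations*, Cambridge University Press, 1990.
14. N. Nüsken, L. Richter, *Interpolating between BSDEs and PINNs: deep learning for elliptic and parabolic boundary value problems*, J. Mach. Learn. 2 (2023).
15. M. Raissi, P. Perdikaris, G. E. Karniadakis, *Physics-informed neural networks*, J. Comput. Phys. 378 (2019).
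16. C. Reisinger, Y. Zhang, *Rectified deep neural networks overcome the curse of dimensionality for nonsmooth value functions in zero-sum games of nonlinear stiff systems*, Anal. Appl. 18 (2020).

## Appendix A. Auxiliary results on networks

To run networks of different depths in parallel, we pass values through the maps $y\mapsto K\tanh(y/K)$. These have derivative at most $1$, second derivative at most $1/K$, and differ from the identity by at most $|y|^3/K^2$. A polynomial $K$ thus carries polynomially bounded values through polynomially many layers with any inverse polynomial error.

The first lemma is standard. Sharper versions can be found in [10].

**Lemma A.1.** *(a) Let $k\le2$ and $\|f\|_{W^{k+1,\infty}(\mathbb R)}\le S$. Then $f$ is $\eta$-close in $C^k([-S,S])$ to a network with one hidden layer and complexity $\operatorname{poly}(S,1/\eta)$.*

*(b) Consider an expression of bounded depth and size at most $S$, built from affine maps with coefficients at most $S$, products of two factors, and univariate functions of $C^3$ norm at most $S$. On $B(0,S)$, it is $\eta$-close in $C^2$ to a network of bounded depth and complexity $\operatorname{poly}(S,1/\eta)$.*

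*Proof.* Cut $f$ off smoothly outside $[-S,S]$. The function
$$\tfrac12\int f'(y)\tanh(R(\cdot-y))\,dy=f*\big(\tfrac R2\operatorname{sech}^2(R\,\cdot)\big)$$
is within $CS/R$ of $f$ in $C^k$. Freeze $y$ inside the tanh on intervals of length $h$. This gives a network, with additional error $CS^2R^{k+1}h$, and proves (a).

For (b), write $4xy=(x+y)^2-(x-y)^2$ and apply (a) to each univariate gate. As the depth is bounded, the chain rule amplifies errors by at most $\operatorname{poly}(S)$. $\square$

**Lemma A.2.** *Let $k\in\{0,2\}$ and $E\subset B(0,S)$. Let $f_\omega$ be random networks with a common architecture, whose complexity and $C^k(E)$ norm are at most $S$. Then $\mathbb Ef_\omega$ is $\eta$-close in $C^k(E)$ to an average of $\operatorname{poly}(S,1/\eta)$ of them.*

*Proof.* The derivatives of order at most $k$ are $S^{CS}$-Lipschitz. It is therefore enough to control them on a net of $E$ with $\exp(\operatorname{poly}(S,1/\eta))$ points. Hoeffding's inequality and a union bound do so. $\square$

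**Lemma A.3 (simulation).** *Let Assumption 3.1 hold, and let $S\ge\Lambda$ and $\|F\|_{C^3(\mathbb R^n)}\le S$. Let $p:\mathbb R^n\to[0,1]$ and the payoff $w:\mathbb R^n\to[-S,S]$ be $S$-approximable. For $h\in(0,\frac12)$, define the defect*
$$\Delta=p\,(F-w)+(1-p)\,h\,HF.$$
*For all $M\in\mathbb N$ and $R\ge1$ there is a network $f$ of complexity $\operatorname{poly}(S,R,M,1/h)$ with the following property. For each $|z|\le R$ there is a random chain $z_0=z,z_1,\dots,z_M$, whose steps have length at most $\Lambda^C\sqrt h$ and decrease the time coordinate by at least $h/2$, such that*
$$
|F(z)-f(z)|\le\Lambda^CSMh^{3/2}+\mathbb E\Big[Sa_M+\sum_{j<M}a_j|\Delta(z_j)|\Big],\qquad a_j=\prod_{i<j}(1-p(z_i)).
$$

*Proof.* For $\xi\in\{\pm1\}^d$, let $\Phi_\xi$ be a network within $h^2$ of the Euler step
$$z\mapsto z+\big(-h,\ h\mu(z)+\sqrt h\,\sigma(z)\xi\big)$$
on the ball of radius $R+M\Lambda^C$. Define $z_{j+1}=\Phi_{\xi_{j+1}}(z_j)$, with independent uniform sign vectors $\xi_j$. The chain stays in this ball. It is computed by the networks exactly, so no stability estimate for it is needed.

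Taylor's formula gives
$$\mathbb E[F(z_{j+1})\mid z_j]=(F-hHF)(z_j)+O(\Lambda^CSh^{3/2}).$$
Hence
$$
\mathbb E\big[a_jF(z_j)-a_{j+1}F(z_{j+1})\big]=\mathbb E\big[a_j(pw+\Delta)(z_j)\big]+O(\Lambda^CSh^{3/2}).
$$
Summing over $j$ proves the asserted estimate with $f(z)$ replaced by $\mathbb E\sum_{j<M}a_j(pw)(z_j)$.

Fix the signs. Run networks for $p$ and $w$ alongside $\Phi_\xi$, and update $a_j$ and the partial sum by approximate products. Since $0\le1-p\le1$, sufficiently small errors in these gates are amplified by at most $\operatorname{poly}(S,M)$. So the sum is within $h^2$ of a network of polynomial complexity, which is bounded by $S+1$ on $B(0,R)$. Lemma A.2 replaces the expectation by an average, with a further error $h^2$. $\square$

The networks of Lemma A.3 may have exponentially large derivatives. The next lemma removes them.

**Lemma A.4.** *Let $S\ge\Lambda\ge d$ and $Q\subset B(0,\Lambda)$. If $F$ is $S$-approximable and $\|F\|_{C^3(\mathbb R^n)}\le S$, then $F$ is $\eta$-close in $C^2(\overline Q)$ to a network of complexity $\operatorname{poly}(S,1/\eta)$.*

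*Proof.* Let $E=[-\Lambda-1,\Lambda+1]^n$ and $\theta\in(0,\frac12)$. We first construct a network $w$ with $|w-F|\le C\theta$ on $E$, whose complexity and $C^2(E)$ norm are $\operatorname{poly}(S,1/\theta)$.

Let $f$ be a network with $|f-F|\le\theta$ on $2E$, of complexity $S_1=\operatorname{poly}(S,1/\theta)$. Put
$$h=\theta/(nS),\qquad I=\lceil nS/\theta\rceil,\qquad\gamma=h/(4I),\qquad K=4S^2/\theta.$$
For $1\le j\le I$, let $\mathcal C_j=h(\mathbb Z+j/I)\cap[-\Lambda-2,\Lambda+2]$, and let $c_j$ be the midpoint of its extreme points. For a large $R$, define
$$
r_j(y)=c_j+\frac h2\sum_{c\in\mathcal C_j}\tanh(R(y-c)),\qquad f_j(z)=f\big(r_j(z_1),\dots,r_j(z_n)\big),
$$
$$
b_j(z)=R\sum_{i=1}^n\sum_{c\in\mathcal C_j}\big[\tanh(R(z_i-c+\gamma))-\tanh(R(z_i-c-\gamma))\big],
$$
$$
w_j=K\big[\tanh(b_j+f_j/K)-\tanh b_j\big],\qquad w=\frac1I\sum_{j=1}^Iw_j.
$$
All of the following statements hold on $E$ for a suitable $R=\operatorname{poly}(S_1,S,1/\theta)$.

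*Values.* The function $r_j$ is a smoothed staircase with $|r_j(y)-y|\le h$. So $|f_j-F|\le2\theta$, and $|w_j|\le|f_j|\le2S$.

If all coordinates of $z$ are at distance at least $2\gamma$ from $\mathcal C_j$, then $0\le b_j(z)\le\theta/S$, and hence $|w_j-f_j|\le C\theta$ at $z$. Different grids are at least $4\gamma$ apart, so this condition fails for at most $n$ indices $j$. Thus $|w-F|\le C\theta+3nS/I\le C\theta$.

*Derivatives.* Suppose that all coordinates of $z$ are at distance at least $\gamma/2$ from $\mathcal C_j$. The first two derivatives of $r_j$ at these coordinates then carry a factor $e^{-R\gamma}$. This outweighs the bound $S_1^{CS_1}$ for the derivatives of $f$. So the first two derivatives of $f_j$ are at most $1$, and those of $w_j$ are polynomially bounded.

Otherwise $b_j(z)\ge R$. Every term in a first or second derivative of $w_j$ then contains a derivative of tanh at a point at least $R-1$. The resulting factor $e^{-R}$ again outweighs $S_1^{CS_1}$.

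To realize $w_j$ as a feedforward network, we carry $b_j$ past the layers of $f$ as described at the start of this appendix, changing it by at most $\theta/S$. The estimates above persist. This completes the construction of $w$.

Finally, for $r\in(0,1)$,
$$\|K_r*w-F\|_{C^2(\overline Q)}\le C\theta(n/r)^2+nSr.$$
Choose $r$ and then $\theta$ so that the right side is at most $\eta/2$. The function $K_r*w$ is an expectation of translates of $w$, so Lemma A.2 with $k=2$ finishes the proof. $\square$

## Appendix B. Auxiliary results on diffusions

**Lemma B.1.** *Under the hypotheses of Corollary 3.3, $|u(z)-u(z')|\le\Lambda^C|z-z'|^{1/10}$ on $\overline Q$.*

*Proof.* **Near the boundary.** Let $z=(t,x)$ and $\rho=\operatorname{dist}(z,\Gamma)$. We claim that $\mathbb E\tau\le\Lambda^C\rho$. This is clear if $\rho=t$.

Otherwise let $Y_s$ be the distance of $X_s$ from a supporting hyperplane at the point of $\partial D$ nearest to $x$. In case (ii) we take the hyperplane of a face. Up to time $\tau$, the drift of $Y$ is bounded by some $\Lambda_1=\Lambda^C\ge\Lambda$, and its quadratic variation grows at rate at least $1/\Lambda$.

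Put $k=4\Lambda\Lambda_1$. We may assume $\rho<1/k$. The process $1-e^{-kY}$ has drift at most $-1$ while $Y\le1/k$. Let $\tau_1$ be the minimum of $\tau$ and the time at which $Y$ reaches $1/k$. Then
$$\mathbb E\tau_1+(1-e^{-1})\,\mathbb P(\tau_1<\tau)\le k\rho.$$
Since $\tau\le T$, the claim follows. Hence $|u(z)-g(z)|\le\Lambda\,\mathbb E|Z_\tau-z|\le\Lambda^C\sqrt\rho$, and so
$$
|u(z)-u(z')|\le\Lambda^C\big(\operatorname{dist}(z,\Gamma)+|z-z'|\big)^{1/2}. \tag{B.1}
$$

**In space.** Let $z=(t,x)$, $z'=(t,x')$ and $\delta=|x-x'|$. We may assume that $\delta$ is below a fixed negative power of $\Lambda$.

In case (ii), drive both diffusions by the same Brownian motion until the first of them meets $\Gamma$. By Itô's formula, their mean square distance at that time is at most $\Lambda\delta^2$. Optional stopping and (B.1) give $|u(z)-u(z')|\le\Lambda^C\delta^{1/2}$.

In case (i), (B.1) gives the bound $\Lambda^C\delta^{1/5}$ if either point is within $\delta^{2/5}$ of $\Gamma$. Otherwise $\mathbb P(\tau\le\delta)\le\Lambda^C\delta^{1/5}$ for both points. Extending $u$ by zero, we then have
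$$u(z)=\mathbb E\,u(t-\delta,X_\delta)+O(\Lambda^C\delta^{1/5}),$$
and likewise at $z'$. The Bismut–Elworthy–Li formula [3] states that
$$
\nabla_x\mathbb Ef(X_\delta)=\delta^{-1}\,\mathbb E\Big[f(X_\delta)\int_0^\delta\big(\sigma(Z_s)^{-1}\nabla_xX_s\big)^TdB_s\Big].
$$
It shows that $x\mapsto\mathbb Ef(X_\delta)$ has Lipschitz constant at most $\Lambda^C\delta^{-1/2}\|f\|_\infty$ for bounded $f$. In both cases, therefore, $|u(z)-u(z')|\le\Lambda^C\delta^{1/5}$.

**In time.** Write $u(t+s,x)=\mathbb E\,u(Z_{s\wedge\tau})$. If $\tau<s$, then $X_\tau\in\partial D$, so $u(Z_\tau)$ is within $\Lambda s$ of $u(t,X_\tau)$. Consequently
$$|u(t+s,x)-u(t,x)|\le\Lambda s+\Lambda^C\,\mathbb E|X_{s\wedge\tau}-x|^{1/5}\le\Lambda^Cs^{1/10}.\qquad\square$$

The last lemma uses the Carbery–Wright inequality [2, Theorem 8]. For a polynomial $Y$ of degree $k$ in a log-concave random vector of any dimension, it states that
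$$\mathbb P(|Y|\le r)\le C_0k\,(r/\|Y\|_{L^2})^{1/k},$$
where $C_0$ is an absolute constant. The bound passes to $L^2$ limits of such polynomials.

**Lemma B.2.** *In the setting of Section 3.2, let $s$ be uniform on $[0,2t_*]$, and let $s$, $\xi$ and $B$ be independent. Let $\ell$ be affine with $|\nabla\ell|=1$, and let $\rho>0$.*

*(a) If $\xi$ is uniform on $D^+$, then $\mathbb P(|\ell(X_s^\xi)|\le\rho)\le\Lambda^C\rho$. The same bound holds for $\ell(\xi)$ with $\xi$ uniform on $D$.*

*(b) If $\xi$ is uniform on a face $\mathsf F$ with $m_{\mathsf F}\ge m$, where $0<m\le1$, then*
$$\mathbb P(|\ell(X_s^\xi)|\le\rho)\le(\Lambda/m)^C\rho^{1/50}.$$

*Proof.* Some partial derivative of $x\mapsto\ell(A_sx+b_s)$ has modulus at least $1/(\sqrt d\,\|A_s^{-1}\|)$. Integrating in that variable and using (3.5) proves (a).

For (b), put $h=\rho^{2/5}$. We may assume $h\le t_*$, since the bound is trivial otherwise. Let $r$ be independent and uniform on $[0,1]$. Replacing $s$ by $r^2h+s$ changes the probability by at most $h/t_*$. By the flow property,
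$$X^\xi_{r^2h+s}=A'X^\xi_{r^2h}+b',$$
where $(A',b')$ has the law of $(A_s,b_s)$ and is independent of $X^\xi_{r^2h}$. By (3.5), $|A'^T\nabla\ell|\ge\rho^{1/2}$, except with probability $\Lambda^C\rho^{1/2}$. Since $\rho^{1/2}=h^{5/4}$, it suffices to show, for all affine $\ell$ with $|\nabla\ell|=1$, that
$$\mathbb P\big(|\ell(X^\xi_{r^2h})|\le h^{5/4}\big)\le(\Lambda/m)^Ch^{1/20}. \tag{B.2}$$

Let $D_k=\sum_j\sigma_{jk}\partial_j$. Both $L$ and $D_k$ preserve affine functions. Apply Itô's formula twice and use Brownian scaling. Up to a remainder of $L^2$ norm at most $\Lambda^Ch^{3/2}$, the variable $\ell(X^\xi_{r^2h})$ has the law of
$$
Y=\ell(\xi)+r\sqrt h\sum_kD_k\ell(\xi)B_1^k+r^2h\Big(L\ell(\xi)+\sum_{j,k}D_jD_k\ell(\xi)\int_0^1B^j\,dB^k\Big).
$$
This is an $L^2$ limit of polynomials of degree at most $5$ in $\xi$, $r$ and Gaussian variables. Wiener chaoses of different orders are orthogonal, and $\mathbb E(a+r^2b)^2\ge c(a^2+b^2)$ for an absolute $c>0$. Therefore
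$$
\mathbb EY^2\ge c\,h^2\mathsf N^2,\qquad\mathsf N=\|(\ell,L\ell,D_1\ell,\dots,D_d\ell)\|_{L^2(\mathsf F)}.
$$

Write $\ell=\beta(x_i-a)+\ell_0$, with $\ell_0$ independent of $x_i$. Then $\beta^2+|\nabla\ell_0|^2=1$, and
$$\mathsf N\ge|\nabla\ell_0|/\sqrt{12},\qquad\mathsf N\ge|\beta|\,m_{\mathsf F}-\Lambda^C|\nabla\ell_0|.$$
These two bounds give $\mathsf N\ge\Lambda^{-C}m$. The Carbery–Wright inequality now yields
$$\mathbb P(|Y|\le2h^{5/4})\le(\Lambda/m)^Ch^{1/20}.$$
The remainder exceeds $h^{5/4}$ with probability at most $\Lambda^Ch^{1/2}$. This proves (B.2). $\square$
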